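\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Admissibility for evolution families and frozen semigroups]
{Admissibility for evolution families and for their frozen semigroups:
optimal moduli of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A(\cdot):[0,\tau]\to\LL(D,X)$ be strongly measurable and relatively
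continuous, and let each $A(t)$ have maximal regularity. We ask when
$\theta$-admissibility of an observation operator for $A(\cdot)$ is equivalent
to its $\theta$-admissibility for all $A(t)$, $t\in[0,\tau)$. This was known
under a condition which forces relative H\"older continuity of order
$1-1/\theta$. We prove it for all $\theta\in[1,\infty)$ when a relative modulus
of continuity $\omega$ of $A(\cdot)$ satisfies $\int_0^\tau\omega(t)\,dt/t<\infty$.
If $X$ is superreflexive, it suffices that $\int_0^\tau\omega(t)^r\,dt/t<\infty$
for all $r>1$. Among concave moduli, the first condition is optimal for
reflexive spaces and the second for Hilbert spaces. For uniformly
quasi-accretive operators on a Hilbert space and $\theta\in(1,\infty)$, the
equivalence holds without any rate of continuity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In all that follows, $X$, $D$ and $Y$ are complex Banach spaces, the norm of $X$
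is written $\|\cdot\|$, and the embedding $D\hookrightarrow X$ is continuous
with dense range.

We begin with the autonomous notion of admissibility. Let $A\in\LL(D,X)$ be such
that $-A$ generates a strongly continuous semigroup on $X$, and let
$\theta\in[1,\infty)$. An operator $C\in\LL(D,Y)$ is \emph{$\theta$-admissible
for $A$} if
\[
 \|Ce^{-\cdot A}x\|_{L^\theta(0,\delta;Y)}\le\gamma\|x\|\qquad(x\in D)
\]
for some $\delta,\gamma>0$. The choice of $\delta$ is immaterial.

Now let $\tau>0$. A function $A(\cdot):[0,\tau]\to\LL(D,X)$ is \emph{relatively
continuous} if for each $\varepsilon>0$ there are $\delta,\eta>0$ such that
$\|A(t)x-A(s)x\|\le\varepsilon\|x\|_D+\eta\|x\|$ for $x\in D$ and
$|t-s|\le\delta$. Our basic hypothesis is the following.
\begin{itemize}
\item[{\bf(R)}] $A(\cdot)$ is strongly measurable and relatively continuous, and
each $A(t)$, $t\in[0,\tau]$, has maximal regularity.
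\end{itemize}
Under {\bf(R)}, the problem
\begin{equation}\label{nCP}
 \dot u(t)+A(t)u(t)=0\quad\text{a.e. on }[s,\tau],\qquad u(s)=x\in D,
\end{equation}
has a unique strong solution $U(\cdot,s)x$. This is due to Arendt, Chill, Fornaro
and Poupaud \cite{ACFP}, after Pr\"uss and Schnaubelt \cite{PS} had treated
continuous families. As in \cite{Kh} (see also \cite{Sch}), $C$ is
\emph{$\theta$-admissible for $A(\cdot)$} if for every $s\in[0,\tau)$ there is
$\gamma>0$ with
\[
 \|CU(\cdot,s)x\|_{L^\theta(s,\tau;Y)}\le\gamma\|x\|\qquad(x\in D).
\]
We study the validity, for all $Y$ and all $C\in\LL(D,Y)$, of the equivalence
\begin{equation}\label{E}
\begin{gathered}
 C\text{ is $\theta$-admissible for }A(\cdot)\\
 \Longleftrightarrow\quad
 C\text{ is $\theta$-admissible for $A(t)$ for every }t\in[0,\tau).
\end{gathered}
\end{equation}

Kharou \cite[Theorem 3.8]{Kh} proved \eqref{E} for $\theta>1$ under the relative
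$\theta$-Dini condition
\begin{equation}\label{pDini}
 \|A(t)x-A(s)x\|\le\omega(|t-s|)\|x\|_D+\eta\|x\|,\qquad
 \int_0^\tau\Big(\frac{\omega(t)}t\Big)^\theta dt<\infty .
\end{equation}
The perturbation theory of El Mennaoui, Hadd and Kharou \cite{EHK} starts from
the same condition. It forces relative H\"older continuity of order $1-1/\theta$
(Remark \ref{rem:holder}). We show that no H\"older continuity is needed, and
that the right condition depends on the geometry of $X$ but not on $\theta$.
Assume {\bf(R)}, and in the first two items let $\omega$ be a relative modulus
of $A(\cdot)$ (Definition \ref{def:modulus}).
\begin{enumerate}
\item If $\int_0^\tau\omega(t)\,dt/t<\infty$, then \eqref{E} holds for all
$\theta\in[1,\infty)$ (Corollary \ref{cor:main}).
\item If $X$ is superreflexive, the same is true as soon as
$\int_0^\tau\omega(t)^r\,dt/t<\infty$ for every $r>1$ (Corollary
\ref{cor:main}). This allows $\omega(t)\sim1/|\log t|$.
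\item If $X$ is a Hilbert space and the $A(t)$ are uniformly quasi-accretive,
then \eqref{E} holds for all $\theta\in(1,\infty)$ under {\bf(R)} alone, and
both sides are equivalent to a condition involving only $C$, $D$, $X$ and
$\theta$ (Theorem \ref{thm:accretive}).
\end{enumerate}
The conditions in (1) and (2) are optimal. For each $\theta\in[1,\infty)$ and
each concave modulus violating the condition in (1), respectively (2), Theorem
\ref{thm:sharp} gives a family on a reflexive space, respectively a Hilbert
space, for which the implication ``$\Leftarrow$'' in \eqref{E} fails. In these
examples $Y=\mathbb C$ and $U$ is bounded on $X$. We do not determine the
weakest modulus for the implication ``$\Rightarrow$'' taken alone.

The proof in \cite{Kh} bounds $U(\cdot,s)x-e^{-(\cdot-s)A(s)}x$ in
$L^\theta(s,\tau;D)$ by a multiple of $\|x\|$. We only bound
$(A(s)-A(\cdot))U(\cdot,s)x$ in $L^1$. Estimates of this kind come from
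Miyadera--Voigt perturbation theory \cite{RRSV}, and their combination with
Duhamel's formula is a known way to transport admissibility \cite{HI,EHK}. For
(2) we adapt to semigroups an argument of Gurarii and Gurarii \cite{GG} and James
\cite{Ja} on bases. Item (3) is a non-autonomous counterpart of the criteria of
Le Merdy \cite{LM} and of Haak and Kunstmann \cite{HK}. Summability conditions
like the one we meet for $\theta<2$ are known for diagonal semigroups
\cite{Ha1,JPP}. Conditional bases, which enter our Hilbert space examples, are a
standard source of autonomous counterexamples \cite{JZ,Ha2}.

Section \ref{sec:2} collects the estimates we need for the evolution family and
the frozen semigroups. The positive results are proved in Section \ref{sec:3}.
Section \ref{sec:4} contains an application and the counterexamples.

\section{Maximal regularity and frozen semigroups}\label{sec:2}

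For $p\in(1,\infty)$ put $\MR_p(a,b)=W^{1,p}(a,b;X)\cap L^p(a,b;D)$.

\begin{definition}
An operator $A\in\LL(D,X)$ has maximal regularity if for every
$f\in L^p(a,b;X)$ exactly one $v\in\MR_p(a,b)$ satisfies $\dot v+Av=f$ and
$v(a)=0$.
\end{definition}

This property depends neither on $p\in(1,\infty)$ nor on the bounded interval
$(a,b)$, and it implies that $-A$ generates an analytic semigroup
\cite{Do,ACFP}.

We assume {\bf(R)} throughout Sections \ref{sec:2} and \ref{sec:3}. In particular
$A(\cdot)$ is bounded in $\LL(D,X)$. We write $T_s(t)=e^{-tA(s)}$ and
$(F*g)(t)=\int_0^tF(t-r)g(r)\,dr$. The letter $c$ denotes constants which may
change from line to line.

By \cite[Theorem 2.7]{ACFP}, for $p\in(1,\infty)$, $[a,b]\subset[0,\tau]$ and
$f\in L^p(a,b;X)$ there is a unique $v\in\MR_p(a,b)$ with
$\dot v+A(\cdot)v=f$ and $v(a)=0$, and
\begin{equation}\label{MR}
 \|\dot v\|_{L^p(a,b;X)}+\|v\|_{L^p(a,b;D)}\le\kappa_p\|f\|_{L^p(a,b;X)} .
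\end{equation}
Extending $f$ by zero shows that $\kappa_p$ can be chosen independently of
$[a,b]$. For $x\in D$, the solution of \eqref{nCP} is $U(\cdot,s)x=x-v$, where
$v$ corresponds to $f=A(\cdot)x$ on $[s,\tau]$. Thus
$U(\cdot,s)x\in\MR_p(s,\tau)$ for all $p\in(1,\infty)$.

Recall that an \emph{evolution family} is a strongly continuous family of bounded
operators with $U(s,s)=I$ and $U(t,r)U(r,s)=U(t,s)$ for $s\le r\le t$. By
\cite[Proposition 2.3]{ACFP}, $U$ defines an evolution family on the trace space
$(X,D)_{1-1/p,p}$, in which $D$ is dense. Consequently, $U$ extends to a bounded
evolution family on $X$ as soon as $\|U(t,s)x\|\le c\|x\|$ for all $x\in D$ and
$s\le t$.

\begin{lemma}\label{lem:local}
Let $p\in(1,\infty)$, $0\le a<a'<b\le\tau$ and $y\in D$. If $u\in\MR_p(a,b)$
satisfies $\dot u+A(\cdot)u=0$, then
\[
 \|\dot u\|_{L^p(a',b;X)}+\|u\|_{L^p(a',b;D)}
 \le c\Big((a'-a)^{\frac1p-1}\sup_{[a,a']}\|u-y\|+(b-a)^{\frac1p}\|y\|_D\Big),
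\]
where $c$ depends only on $p$ and $A(\cdot)$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\min\{1,(t-a)/(a'-a)\}$. Apply \eqref{MR} to $v=\chi(u-y)$, which
satisfies $\dot v+A(\cdot)v=\dot\chi(u-y)-\chi A(\cdot)y$ and $v(a)=0$.
\end{proof}

\begin{lemma}\label{lem:uniform}
There are $M\ge1$ and $\delta_0\in(0,\tau/2]$ such that, for all $s\in[0,\tau]$,
$t\in(0,2\tau]$, $\delta\in(0,\delta_0]$, $x\in D$ and $f\in L^2(0,\delta;X)$,
\begin{gather*}
 \|T_s(t)\|_{\LL(X)}+\|T_s(t)\|_{\LL(D)}+t\|T_s(t)\|_{\LL(X,D)}\le M,\\
 \|x\|_D\le M(\|A(s)x\|+\|x\|),\qquad
 \|T_s*f\|_{L^2(0,\delta;D)}\le M\|f\|_{L^2(0,\delta;X)} .
\end{gather*}
\end{lemma}

\begin{proof}
We use the perturbation argument of \cite{ACFP,Kh}. By compactness it is enough
to consider $s$ near a fixed $s_0$. There are $M_0,r_0>0$ such that
$\lambda+A(s_0)$ is invertible and
\begin{equation}\label{res}
 |\lambda|\|x\|+\|x\|_D\le M_0\|(\lambda+A(s_0))x\|
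 \qquad(\Re\lambda\ge r_0,\ x\in D).
\end{equation}
Enlarge $M_0$ so that \eqref{MR} holds for the constant family $A(s_0)$ with
$p=2$ and constant $M_0$. Let $\varepsilon=1/(2M_0)$. For $s$ near $s_0$ we have
$\|(A(s)-A(s_0))x\|\le\varepsilon\|x\|_D+\eta\|x\|$. Hence
$\|(A(s)-A(s_0))(\lambda+A(s_0))^{-1}\|\le1/2$ if
$\Re\lambda\ge\max\{r_0,\eta/\varepsilon\}$. For these $\lambda$, the operator
$\lambda+A(s)$ is invertible and satisfies \eqref{res} with constant $2M_0$. The
first two estimates follow, see \cite[Section 2.1]{Lu}.

The function $v=T_s*f$ lies in $\MR_2(0,\delta)$ and solves
$\dot v+A(s_0)v=f+(A(s_0)-A(s))v$. Since
$\|v\|_{L^2(X)}\le\delta\|\dot v\|_{L^2(X)}$,
\[
 \|\dot v\|_{L^2(X)}+\|v\|_{L^2(D)}\le M_0\big(\|f\|_{L^2(X)}
 +\varepsilon\|v\|_{L^2(D)}+\eta\delta\|\dot v\|_{L^2(X)}\big).
\]
For $\delta\le\varepsilon/\eta$ the last two terms can be absorbed.
\end{proof}

The next definition is a discrete form of the usual square function estimates.

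\begin{definition}
Let $q\in(1,\infty]$. We say that $A(\cdot)$ satisfies $(S_q)$ if there is $K>0$
such that, with $h_k=2^{-k}h$,
\[
 \big\|\big(h_k\|T_s(h_k)x\|_D\big)_{k\ge0}\big\|_{\ell^q}\le K\|x\|
 \qquad(s\in[0,\tau],\ h\in(0,\tau],\ x\in X).
\]
\end{definition}

By Lemma \ref{lem:uniform}, $(S_\infty)$ always holds. Estimates with a finite
exponent are known for vector-valued diffusion semigroups \cite{MTX,Xu}. We need
them for general analytic semigroups, and obtain them by the halving argument of
\cite{GG,Ja}, with the semigroup in place of the basis projections.

\begin{proposition}\label{prop:super}
If $X$ is superreflexive, then $A(\cdot)$ satisfies $(S_q)$ for some $q<\infty$.
\end{proposition}

\begin{proof}
The space $X^*$ is superreflexive too. By Enflo's theorem \cite{En} we may renorm
$X$ so that $X^*$ is uniformly convex. Fix $s$ and $h$, and put $P_k=T_s(h_k)$ and
$Q_k=h_kA(s)T_s(h_k)$. These operators commute, and
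\[
 (I-P_j)Q_k=h_k\int_0^{h_j}A(s)^2T_s(h_k+r)\,dr,\qquad
 P_jQ_k=h_kA(s)T_s(h_j+h_k).
\]
By Lemma \ref{lem:uniform} there is $c_0\ge1$, independent of $s$ and $h$, such
that $\|P_k\|,\|Q_k\|\le c_0$ and
\begin{equation}\label{almost}
 \|(I-P_j)Q_k\|\le c_02^{k-j}\quad(k\le j),\qquad
 \|P_jQ_k\|\le c_02^{j-k}\quad(k>j).
\end{equation}
Let $N_n$ be the supremum of $\|\sum_{k\in F}Q_k^*x_k^*\|$ over all
$F\subset\mathbb N_0$ with $|F|\le2^n$ and all $x_k^*$ in the unit ball of
$X^*$. Clearly $N_n\le c_02^n$.

Consider such a sum with $|F|\le2^{n+1}$. Choose $j$ so that $F\cap[0,j]$ and
$F\cap(j,\infty)$ have at most $2^n$ elements each, and let $\xi$ and $\zeta$ be
the sums over these two sets. Then $\|\xi\|,\|\zeta\|\le N_n$. The identity
$\xi=P_j^*(\xi-\zeta)+(I-P_j^*)\xi+P_j^*\zeta$ and \eqref{almost} give
\[
 \|\xi\|\le c_0\|\xi-\zeta\|+3c_0 .
\]
If $N_n\le12c_0$, then $\|\xi+\zeta\|\le24c_0$. If $\|\xi\|\le N_n/2$, then
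$\|\xi+\zeta\|\le3N_n/2$. In the remaining case $\|\xi-\zeta\|\ge N_n/(4c_0)$, so
that $\|\xi+\zeta\|\le2(1-d)N_n$, where $d>0$ is the modulus of convexity of
$X^*$ at $1/(4c_0)$. Define $\beta\in(0,1)$ by $2^\beta=\max\{3/2,2(1-d)\}$. We
have shown that $N_{n+1}\le\max\{24c_0,2^\beta N_n\}$, whence
$N_n\le24c_02^{\beta n}$.

Taking for $x_k^*$ a norming functional of $Q_kx$, we get
$\sum_{k\in F}\|Q_kx\|\le48c_0|F|^\beta\|x\|$ for all finite $F$. So the $n$-th
term of the decreasing rearrangement of $(\|Q_kx\|)_k$ is at most
$48c_0n^{\beta-1}\|x\|$. Since
$h_k\|T_s(h_k)x\|_D\le M\|Q_kx\|+M^2h_k\|x\|$, condition $(S_q)$ holds for
$q>1/(1-\beta)$.
\end{proof}

\section{Main results}\label{sec:3}

We measure the time regularity of $A(\cdot)$ as follows.

\begin{definition}\label{def:modulus}
A nondecreasing function $\omega:(0,\tau]\to[0,\infty)$ is a relative modulus of
$A(\cdot)$ if there is a nonincreasing integrable function
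$\eta:(0,\tau]\to[0,\infty)$ such that
\[
 \|A(t)x-A(s)x\|\le\omega(t-s)\|x\|_D+\eta(t-s)\|x\|
 \qquad(0\le s<t\le\tau,\ x\in D).
\]
\end{definition}

\begin{remark}\label{rem:holder}
The function $\omega$ in \eqref{pDini} need not be monotone. Nevertheless
\eqref{pDini} implies that $h\mapsto ch^{1-1/\theta}$ is a relative modulus.
Indeed, let $h=t-s$, insert $A(s+r)$ between $A(t)$ and $A(s)$, and average over
$r\in(0,h)$. The coefficient of $\|x\|$ becomes $2\eta$, and that of $\|x\|_D$
becomes
\[
 \frac2h\int_0^h\omega(r)\,dr\le2\int_0^h\frac{\omega(r)}r\,dr\le ch^{1-1/\theta}.
\]
\end{remark}

Given $C$ and $\theta$, we introduce the admissibility constants, with values in
$[0,\infty]$,
\begin{align*}
 \gamma(s,\delta)&=\sup\big\{\|CU(s+\cdot,s)x\|_{L^\theta(0,\delta;Y)}:
 x\in D,\ \|x\|\le1\big\},\\
 \gamma_0(s,\delta)&=\sup\big\{\|CT_s(\cdot)x\|_{L^\theta(0,\delta;Y)}:
 x\in D,\ \|x\|\le1\big\}.
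\end{align*}
Whenever $0\le s<s+\delta\le\tau$ and $x\in D$ are given, we write, for
$t\in[0,\delta]$ and $k\ge0$,
\begin{equation}\label{notation}
\begin{gathered}
 u(t)=U(s+t,s)x,\qquad B(t)=A(s)-A(s+t),\qquad f(t)=B(t)u(t),\\
 t_k=2^{-k}\delta,\qquad I_k=(t_{k+1},t_k).
\end{gathered}
\end{equation}
Then $f\in L^2(0,\delta;X)$ and $\dot u+A(s)u=f$, so that
\begin{equation}\label{duhamel}
 u=T_s(\cdot)x+T_s*f .
\end{equation}

\begin{proposition}\label{prop:L1}
Let $q\in(1,\infty]$ and $1/q+1/q'=1$. Assume that $A(\cdot)$ satisfies
{\bf(R)} and $(S_q)$, and has a relative modulus $\omega$ with
$\int_0^\tau\omega(t)^{q'}dt/t<\infty$. Then for every $\varepsilon>0$ there is
$\delta_\varepsilon>0$ such that
\begin{equation}\label{L1}
 \int_0^\delta\|(A(s)-A(s+t))U(s+t,s)x\|\,dt\le\varepsilon\|x\|\qquad(x\in D)
\end{equation}
whenever $0\le s<s+\delta\le\tau$ and $\delta\le\delta_\varepsilon$.
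\end{proposition}

\begin{proof}
Let $\delta\le\delta_0$ and put
\[
 a_k=t_k^{1/2}\|u\|_{L^2(I_k;D)},\qquad b_k=t_k^{1/2}\|f\|_{L^2(I_k;X)},\qquad
 b=\sum_{k\ge0}b_k .
\]
Since $f\in L^2$, the number $b$ is finite. Moreover $\|f\|_{L^1}\le b$, and
$\sup\|u\|\le M(\|x\|+b)$ by \eqref{duhamel}.

To estimate $a_k$, split $f$ in \eqref{duhamel} into its parts on $(0,t_{k+2})$
and on $(t_{k+2},t_k)$. If $t\in I_k$ and $0\le r\le t_{k+2}$, then
$t-r>t_{k+2}$, so $\|T_s(t-r)y\|_D\le M\|T_s(t_{k+2})y\|_D$ for $y\in X$. We use
this for $T_s(\cdot)x$ and for the first part of $f$. For the second part we use
the last estimate of Lemma \ref{lem:uniform}. This gives
\[
 a_k\le Mt_k\|T_s(t_{k+2})x\|_D+M\int_0^\delta t_k\|T_s(t_{k+2})f(r)\|_D\,dr
 +M(b_k+2b_{k+1}).
\]
By $(S_q)$ with $h=\delta/4$ and Minkowski's inequality,
\[
 \|(a_k)\|_{\ell^q}\le4MK(\|x\|+b)+3Mb .
\]
On the other hand, $b_k\le\omega(t_k)a_k+t_k\eta(t_{k+1})\sup\|u\|$. By
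monotonicity,
\[
 \sum_k\omega(t_k)^{q'}\le\frac1{\log2}\int_0^{2\delta}\omega(t)^{q'}\frac{dt}t,
 \qquad\sum_kt_k\eta(t_{k+1})\le4\int_0^\delta\eta(t)\,dt .
\]
H\"older's inequality now yields $b\le m(\delta)(\|x\|+b)$, where $m(\delta)$ is
independent of $s$ and $x$ and tends to $0$ as $\delta\to0$. As $b$ is finite,
$b\le\varepsilon\|x\|$ once $m(\delta)\le\varepsilon/(1+\varepsilon)$.
\end{proof}

The estimate \eqref{L1} transports admissibility in both directions. An average
in time supplies the a priori finiteness needed to pass from $U$ to $T_s$.

\begin{lemma}\label{lem:compare}
Let $0\le s<s+\delta\le\tau$, and suppose that \eqref{L1} holds with some
$\varepsilon<1$. Then, for all $\theta\in[1,\infty)$ and $C\in\LL(D,Y)$,
\begin{equation}\label{compare}
 (1-\varepsilon)\gamma_0(s,\delta)\le\gamma(s,\delta)
 \le(1+\varepsilon)\gamma_0(s,\delta).
\end{equation}
\end{lemma}

\begin{proof}
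Let $\varphi_n=n\one_{(0,1/n)}$ and
\[
 H_n(t)y=(\varphi_n*T_s(\cdot)y)(t)=n\int_{(t-1/n)_+}^tT_s(r)y\,dr\qquad(y\in X).
\]
Since $A(s)\int_a^bT_s(r)y\,dr=T_s(a)y-T_s(b)y$, the function
$H_n:[0,\delta]\to\LL(X,D)$ is bounded and strongly continuous. Therefore
\[
 \Gamma_n=\sup\big\{\|CH_n(\cdot)y\|_{L^\theta(0,\delta;Y)}:\|y\|\le1\big\}
\]
is finite, and the supremum may be restricted to $y\in D$. For such $y$ we have
$CH_n(\cdot)y=\varphi_n*CT_s(\cdot)y$. Convolution with $\varphi_n$ is a
contraction on $L^\theta(0,\delta;Y)$ and tends strongly to the identity. Hence
$\sup_n\Gamma_n=\gamma_0(s,\delta)$.

Let $x\in D$. By \eqref{duhamel} and Fubini's theorem,
$\varphi_n*u=H_n(\cdot)x+H_n*f$. The integrals on both sides converge in $D$, so
\[
 \varphi_n*Cu=CH_n(\cdot)x+(CH_n)*f .
\]
By Minkowski's inequality and \eqref{L1}, the last term has $L^\theta$-norm at
most $\Gamma_n\|f\|_{L^1}\le\varepsilon\Gamma_n\|x\|$. It follows that
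$\Gamma_n\le\gamma(s,\delta)+\varepsilon\Gamma_n$, which gives the first
inequality. It also follows that
$\|\varphi_n*Cu\|_{L^\theta}\le(1+\varepsilon)\Gamma_n\|x\|$, and $n\to\infty$
gives the second one.
\end{proof}

We can now prove the first main result. It compares the two notions of
admissibility at each initial time separately.

\begin{thm}\label{thm:main}
Let $q\in(1,\infty]$. Assume that $A(\cdot)$ satisfies {\bf(R)} and $(S_q)$, and
has a relative modulus $\omega$ with $\int_0^\tau\omega(t)^{q'}dt/t<\infty$. Let
$\theta\in[1,\infty)$. Then:
\begin{itemize}
\item[{\rm(i)}] $U$ extends to a bounded evolution family on $X$.
\item[{\rm(ii)}] There is $c>0$ such that, for all $C\in\LL(D,Y)$ and
$s\in[0,\tau)$,
\[
 \tfrac12\gamma_0(s,\tau-s)-c\|C\|\le\gamma(s,\tau-s)
 \le\tfrac32\gamma_0(s,\tau-s)+c\|C\| .
\]
In particular, \eqref{E} holds.
\item[{\rm(iii)}] For each $\varepsilon\in(0,1)$, the inequalities
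\eqref{compare} hold for all $C$ and $s$, provided that
$0<\delta\le\min\{\delta_\varepsilon,\tau-s\}$.
\end{itemize}
\end{thm}

\begin{proof}
Assertion (iii) is the combination of Proposition \ref{prop:L1} and Lemma
\ref{lem:compare}. Let $d=\delta_{1/2}$, $\delta=\min\{d,\tau-s\}$ and $x\in D$.
By \eqref{duhamel} and \eqref{L1}, $\|U(t,s)x\|\le2M\|x\|$ for
$s\le t\le s+\delta$. If $s+d<\tau$, Lemma \ref{lem:local} with $y=0$ and
$p=\max\{\theta,2\}$ gives
\begin{equation}\label{tail}
 \|\partial_tU(\cdot,s)x\|_{L^p(s+d,\tau;X)}+\|U(\cdot,s)x\|_{L^p(s+d,\tau;D)}
 \le c\|x\|
\end{equation}
with $c$ independent of $s$. Hence $\|U(t,s)x\|\le c\|x\|$ for all $t\in[s,\tau]$,
which proves (i). By \eqref{tail},
\[
 \gamma(s,\delta)\le\gamma(s,\tau-s)\le\gamma(s,\delta)+c\|C\| .
\]
The same inequalities hold for $\gamma_0$ by Lemma \ref{lem:uniform}. Together
with (iii) for $\varepsilon=1/2$, they give (ii).
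\end{proof}

\begin{corollary}\label{cor:main}
Assume {\bf(R)}, and let $\omega$ be a relative modulus of $A(\cdot)$. Suppose
that
\begin{itemize}
\item[{\rm(a)}] $\int_0^\tau\omega(t)\,dt/t<\infty$, or
\item[{\rm(b)}] $X$ is superreflexive and $\int_0^\tau\omega(t)^r\,dt/t<\infty$
for all $r>1$.
\end{itemize}
Then the conclusions of Theorem \ref{thm:main}, and in particular \eqref{E}, hold
for every $\theta\in[1,\infty)$.
\end{corollary}

\begin{proof}
In case (a) take $q=\infty$. In case (b) take $q$ from Proposition
\ref{prop:super}.
\end{proof}

\begin{remark}
By Remark \ref{rem:holder}, case (a) contains \cite[Theorem 3.8]{Kh}. By (ii),
$\gamma(s,\tau-s)$ is bounded in $s$, as is required in \cite{EHK}, if and only
if $\gamma_0(s,\tau-s)$ is. By (iii), $\gamma(s,\delta)$ and $\gamma_0(s,\delta)$
have the same limit as $\delta\to0$. The mere existence of evolution operators
for Dini continuous families is classical, see \cite{Kaw}.
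\end{remark}

We turn to Hilbert spaces and the following condition.
\begin{itemize}
\item[{\bf(A)}] $X$ is a Hilbert space, and there is $\lambda_0\ge0$ such that
$\Re\langle A(t)x,x\rangle\ge-\lambda_0\|x\|^2$ for all $t\in[0,\tau]$ and
$x\in D$.
\end{itemize}
It implies $\|U(t,s)x\|\le e^{\lambda_0(t-s)}\|x\|$, so $U$ extends to $X$, as
was observed in \cite{ACFP}.

We shall use some known facts on invertible m-accretive operators $L$, $L'$ on a
Hilbert space. The first three are due to Kato \cite{K1,K2,K3}, and the constants
$c$ in them are absolute.
\begin{itemize}
\item[(K1)] $\|L^{i\xi}\|\le e^{\pi|\xi|/2}$ for $\xi\in\mathbb R$.
\item[(K2)] $D(L^{1/4})=D(L^{*1/4})$ and
$c^{-1}\|L^{1/4}y\|\le\|L^{*1/4}y\|\le c\|L^{1/4}y\|$.
\item[(K3)] If $D(L)\subset D(L')$ and $\|L'y\|\le N\|Ly\|$ on $D(L)$, then
$D(L^\alpha)\subset D(L'^\alpha)$ and
$\|L'^\alpha y\|\le cN^\alpha\|L^\alpha y\|$ for $0<\alpha<1$.
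\item[(K4)] If $\sup_{t>0}t\|Le^{-tL}\|\le N$ and
$\mathcal H=L^2((0,\infty),t^{3/4}dt;X)$, then
\[
 \|L^{7/8}e^{-\cdot L}y\|_{\mathcal H}\le c_N\|y\|,\qquad
 \|L(e^{-\cdot L}*g)\|_{\mathcal H}\le c_N\|g\|_{\mathcal H}.
\]
\end{itemize}
The first estimate in (K4) is McIntosh's quadratic estimate \cite{Mc} for the
function $z^{7/8}e^{-z}$. The second is weighted maximal regularity
\cite{PSi,AA}. We deduce a square function estimate for the evolution family
itself.

\begin{proposition}\label{prop:square}
Assume {\bf(R)} and {\bf(A)}, and let $p\in(1,\infty)$. There are $d,c>0$ such
that, for $0\le s<s+\delta\le\tau$, $\delta\le d$ and $x\in D$, the numbers
\[
 a_k=t_k^{1-1/p}\big(\|\dot u\|_{L^p(I_k;X)}+\|u\|_{L^p(I_k;D)}\big),
\]
in the notation \eqref{notation}, satisfy $\sum_ka_k^2\le c\|x\|^2$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $\lambda\ge\lambda_0+1$, $L_t=A(t)+\lambda$ and $L=L_s$. In
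this step all constants are independent of $s$, $t$ and $\lambda$. Each $L_t$ is
m-accretive with $\|e^{-rL_t}\|\le e^{-r}$, and
\[
 \|L_ty\|^2\ge\|(A(t)+\lambda_0)y\|^2+(\lambda-\lambda_0)^2\|y\|^2 .
\]
With Lemma \ref{lem:uniform} it follows that $\|L_ty\|$ is comparable to
$\|y\|_D+\lambda\|y\|$ and that $\sup_{r>0}r\|L_te^{-rL_t}\|\le c$. By (K2) and
(K3), for $y\in D$ and $z\in D(L^{*1/4})=D(L_t^{*1/4})$,
\[
 |\langle L_ty,z\rangle|=|\langle L_t^{3/4}y,L_t^{*1/4}z\rangle|
 \le c\|L^{3/4}y\|\,\|L^{*1/4}z\| .
\]
As $B(t)=L-L_{s+t}$, we obtain $\|L^{-1/4}B(t)y\|\le c\|L^{3/4}y\|$.

Let $\varepsilon>0$. By relative continuity we can choose $d$ and $\lambda$,
independent of $s$, such that $\|B(t)y\|\le\varepsilon\|Ly\|$ for $t\le d$. For
$z\in D$, apply the three lines theorem to
\[
 \zeta\mapsto e^{\zeta^2}L^{-\zeta/4}B(t)L^{\zeta/4-1}z\qquad(0\le\Re\zeta\le1),
\]
using (K1) on the boundary lines. At $\zeta=1/2$ this gives
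\begin{equation}\label{small}
 \|L^{-1/8}B(t)y\|\le c\varepsilon^{1/2}\|L^{7/8}y\|\qquad(t\le d)
\end{equation}
for $y\in L^{-7/8}D$. By density, \eqref{small} holds for all $y\in D$.

The function $v(t)=e^{-\lambda t}u(t)$ solves $\dot v+Lv=B(\cdot)v$, $v(0)=x$. So
\[
 L^{7/8}v=L^{7/8}e^{-\cdot L}x+L\big(e^{-\cdot L}*L^{-1/8}B(\cdot)v\big).
\]
The norm $Z$ of $L^{7/8}v$ in $L^2((0,\delta),t^{3/4}dt;X)$ is finite, since
$u\in L^2(0,\delta;D)$. By (K4) and \eqref{small},
$Z\le c\|x\|+c\varepsilon^{1/2}Z$.

\emph{Step 2.} Fix $\varepsilon$ with $c\varepsilon^{1/2}\le1/2$, and with it $d$
and $\lambda$. Then
\begin{equation}\label{weighted}
 \int_0^\delta r^{3/4}\|L^{7/8}u(r)\|^2\,dr\le c\|x\|^2 .
\end{equation}
Let $r\in I_{k+2}$ be such that $u(r)\in D$, and put $y=e^{-t_kL}u(r)$. The moment
inequality gives $\|L^{1/8}e^{-tL}\|\le ct^{-1/8}$, and hence
\[
 \|u(r)-y\|+t_k\|y\|_D\le ct_k^{7/8}\|L^{7/8}u(r)\| .
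\]
By {\bf(A)},
$\frac d{dt}\|u-y\|^2\le2\lambda_0\|u-y\|^2+c\|y\|_D\|u-y\|$. Thus
\[
 \sup_{[r,t_k]}\|u-y\|\le c\big(\|u(r)-y\|+t_k\|y\|_D\big).
\]
Since $t_{k+1}-r\ge t_k/4$, Lemma \ref{lem:local} with
$(a,a',b)=(s+r,s+t_{k+1},s+t_k)$ shows that
$a_k\le ct_k^{7/8}\|L^{7/8}u(r)\|$. Squaring and averaging over $r\in I_{k+2}$,
we find
\[
 a_k^2\le c\int_{I_{k+2}}r^{3/4}\|L^{7/8}u(r)\|^2\,dr .
\]
Sum over $k$ and use \eqref{weighted}.
\end{proof}

\begin{thm}\label{thm:accretive}
Assume {\bf(R)} and {\bf(A)}. Let $\theta\in(1,\infty)$ and $C\in\LL(D,Y)$. Define
$\rho\in(2,\infty]$ by $1/\rho=\max\{1/\theta-1/2,0\}$, and put
\[
 w(h)=\sup\big\{h^{1/\theta}\|Cy\|_Y:y\in D,\ \|y\|+h\|y\|_D\le1\big\}\qquad(h>0).
\]
The following assertions are equivalent.
\begin{itemize}
\item[{\rm(i)}] $C$ is $\theta$-admissible for $A(\cdot)$.
\item[{\rm(ii)}] $C$ is $\theta$-admissible for $A(t)$ for every $t\in[0,\tau]$.
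\item[{\rm(iii)}] $C$ is $\theta$-admissible for $A(t)$ for some $t\in[0,\tau]$.
\item[{\rm(iv)}] $(w(2^{-k}\tau))_{k\ge0}\in\ell^\rho$.
\end{itemize}
If they hold, then $\sup_{s\in[0,\tau)}\gamma(s,\tau-s)<\infty$.
\end{thm}

\begin{proof}
It suffices to show that (iv) implies the uniform bound and that (i) implies
(iv). The rest follows by applying this to the constant families $A(t)$. With the
notation \eqref{notation} and $w_k=w(t_k)$, we have
\begin{equation}\label{Cw}
 \|Cy\|_Y\le w_kt_k^{-1/\theta}\big(\|y\|+t_k\|y\|_D\big)\qquad(y\in D).
\end{equation}

\emph{Step 1: {\rm(iv)} implies the uniform bound.} Take $d$ and $a_k$ from
Proposition \ref{prop:square} with $p=\theta$ and $\delta=\min\{d,\tau-s\}$. Since
$w(h)\le2w(h')$ for $h\le h'\le2h$, the norm $\|(w_k)\|_{\ell^\rho}$ is bounded
independently of $\delta$. Let $m_k\in D$ be the mean value of $u$ over $I_k$. By
H\"older's inequality,
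\[
 t_k\|m_k\|_D\le2a_k,\qquad\sup_{I_k}\|u-m_k\|\le a_k,\qquad
 \|m_{k+1}-m_k\|\le a_k+a_{k+1}.
\]
Also $\|m_0\|\le c\|x\|$. On $I_k$ write
$u=(u-m_k)+\sum_{j<k}(m_{j+1}-m_j)+m_0$, and apply \eqref{Cw} to these terms with
the indices $k$, $j$ and $0$, respectively. We obtain
\[
 \|Cu\|_{L^\theta(I_k;Y)}\le c\sum_{j=0}^k2^{-(k-j)/\theta}w_j(a_j+a_{j+1})
 +c2^{-k/\theta}w_0\|x\| .
\]
By the inequalities of Young and H\"older and Proposition \ref{prop:square},
\[
 \|Cu\|_{L^\theta(0,\delta;Y)}
 \le c\|(w_k)\|_{\ell^\rho}\big(\|(a_k)\|_{\ell^2}+\|x\|\big)\le c\|x\| .
\]
If $s+d<\tau$, the interval $(s+d,\tau)$ is handled by Lemma \ref{lem:local} with
$y=0$.

\emph{Step 2: {\rm(i)} implies that $w$ is bounded near $0$.} Let
$\mathcal S:L^\theta(0,\tau;X)\to\MR_\theta(0,\tau)$ be the solution operator from
\eqref{MR}. For $y\in D$, the function
\[
 u_{s,y}=\one_{(s,\tau)}U(\cdot,s)y
 =\one_{(s,\tau)}y-\mathcal S\big(\one_{(s,\tau)}A(\cdot)y\big)
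\]
depends continuously on $s$ in $L^\theta(0,\tau;D)$. So
$s\mapsto\gamma(s,\tau-s)$ is lower semicontinuous. It is finite by (i). By
Baire's theorem it is bounded by some $\Gamma$ on an interval
$J=[a,a+2h_0]\subset[0,\tau)$.

For $\phi\in L^\infty(0,\tau)$ and $\Phi(t)=\int_0^t\phi$, the last formula gives
\[
 \int_0^\tau\phi(s)u_{s,y}\,ds=\Phi y-\mathcal S(\Phi A(\cdot)y)=\mathcal S(\phi y).
\]
Hence $\|C\mathcal Sg\|_{L^\theta}\le\Gamma\|g\|_{L^1(J;X)}$ for $D$-valued step
functions $g$ supported in $J$, and by density for all $g\in L^\theta(J;X)$. Let
$h\le h_0$, and let $\chi$ be the tent function of height $1$ on $[a,a+2h]$. For
$g=\dot\chi y+\chi A(\cdot)y$ we have $\mathcal Sg=\chi y$. Thus
$h^{1/\theta}\|Cy\|_Y\le c\Gamma(\|y\|+h\|y\|_D)$, as claimed. This proves (iv) if
$\theta\ge2$.

\emph{Step 3: {\rm(i)} implies {\rm(iv)} for $\theta<2$.} Take $s=0$ and
$\delta=\tau$ in \eqref{notation}, and put
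\[
 g_k=\sup\big\{\|CU(\cdot,0)x\|_{L^\theta(I_k;Y)}:x\in D,\ \|x\|\le1\big\}.
\]
Let $x_0,\dots,x_N\in D$, let $r_j$ be independent random signs, and let
$x=\sum_jr_jx_j$. Jensen's inequality on each $I_k$ gives
\[
 \sum_{k=0}^N\|CU(\cdot,0)x_k\|^\theta_{L^\theta(I_k;Y)}
 \le\mathbb E\|CU(\cdot,0)x\|^\theta_{L^\theta(0,\tau;Y)}
 \le\gamma(0,\tau)^\theta\Big(\sum_j\|x_j\|^2\Big)^{\theta/2},
\]
where we used $\mathbb E\|x\|^2=\sum_j\|x_j\|^2$. So multiplication by $(g_k)$ is
bounded from $\ell^2$ to $\ell^\theta$, that is, $(g_k)\in\ell^\rho$.

Now let $\|y\|+t_k\|y\|_D\le1$, let $j=k+n$ with $n\ge1$, and let
$z=y-U(\cdot,0)y=\mathcal S(A(\cdot)y)$. By \eqref{MR} on $(0,t_j)$,
\[
 t_j^{-1}\|z\|_{L^\theta(0,t_j;X)}+\|z\|_{L^\theta(0,t_j;D)}
 \le ct_j^{1/\theta}\|y\|_D .
\]
By \eqref{Cw}, $\|Cz\|_{L^\theta(I_j;Y)}\le cw_jt_j\|y\|_D\le c2^{-n}w_j$. Hence
$|I_j|^{1/\theta}\|Cy\|_Y\le g_j+c2^{-n}w_j$. As $|I_j|=2^{-n-1}t_k$, we get
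\[
 w_k\le2^{(n+1)/\theta}\big(g_{k+n}+c2^{-n}w_{k+n}\big),
\]
with $c$ independent of $k$ and $n$. Since $\theta>1$, we can fix $n$ such that
$w_k\le c'g_{k+n}+\frac12w_{k+n}$ for all $k$. The sequence $(w_k)$ is bounded by
Step 2, so iteration yields $w_k\le c'\sum_{i\ge1}2^{1-i}g_{k+in}$. Therefore
$(w_k)\in\ell^\rho$.
\end{proof}

\section{Examples}\label{sec:4}

We first return to the parabolic equation considered in \cite[Example 3.5]{Kh}.

\begin{example}
Let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^2$, let
$p\in(1,\infty)$, $X=L^p(\Omega)$ and $D=W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$.
Consider
\[
 A(t)v=-\sum_{i,j}a_{ij}(t,\cdot)\partial_i\partial_jv
 +\sum_ib_i(t,\cdot)\partial_iv+b_0(t,\cdot)v .
\]
Here the $a_{ij}\in C([0,\tau]\times\overline\Omega)$ are real and uniformly
elliptic, and $b_0,\dots,b_n$ are bounded Borel functions. Each $A(t)$ has maximal
regularity \cite[Theorem 8.2]{DHP}. Suppose that
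\[
 \|a_{ij}(t,\cdot)-a_{ij}(s,\cdot)\|_\infty\le\frac c{\log(e\tau/|t-s|)}
 \qquad(t\ne s).
\]
For $h\in(0,\tau]$ we have
$\|v\|_{W^{1,p}}\le c(h^{1/2}\|v\|_D+h^{-1/2}\|v\|)$. Hence {\bf(R)} holds, and
$h\mapsto c/\log(e\tau/h)$ is a relative modulus. By Corollary
\ref{cor:main}(b), \eqref{E} holds for every $\theta\in[1,\infty)$.
\end{example}

In the rest of this section $\tau=1$. A \emph{concave modulus} is a continuous,
concave, nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$.
The next theorem shows that neither condition in Corollary \ref{cor:main} can be
weakened within this class.

\begin{thm}\label{thm:sharp}
Let $\theta\in[1,\infty)$, and let $\omega$ be a concave modulus with
$\int_0^1\omega(t)\,dt/t=\infty$. Then there are a separable reflexive space $X$,
a space $D$, a family $A(\cdot)$ satisfying {\bf(R)}, and
$C\in\LL(D,\mathbb C)$ such that:
\begin{itemize}
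\item[{\rm(i)}] $\|A(t)-A(s)\|_{\LL(D,X)}\le\omega(|t-s|)$ for all
$s,t\in[0,1]$;
\item[{\rm(ii)}] $U$ extends to a bounded evolution family on $X$;
\item[{\rm(iii)}] $C$ is $\theta$-admissible for every $A(s)$, and
$\sup_{s\in[0,1]}\gamma_0(s,1)<\infty$;
\item[{\rm(iv)}] $C$ is not $\theta$-admissible for $A(\cdot)$.
\end{itemize}
If $\int_0^1\omega(t)^r\,dt/t=\infty$ for some $r>1$, then $X$ can be chosen to be
a Hilbert space.
\end{thm}

The space $X$ will be a sum of finite-dimensional spaces, built from the
following lemma. Put $\vartheta=\min\{1/2,1/\theta\}$.

\begin{lemma}\label{lem:blocks}
Let $\theta$ and $\omega$ be as in Theorem \ref{thm:sharp}. There are
$\alpha\in[0,\vartheta)$ and $K\ge1$ with the following property. For each
$N\in\mathbb N$ there exist consecutive finite intervals of integers
$J_1<\dots<J_N$ with $\min J_1=2$ and union $J$, a norm on $E=\mathbb C^J$,
numbers $0<\varepsilon_k\le\omega(2^{-k})$ for $k\in J$, and a vector
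$x^\circ\in E$ with nonnegative entries, such that:
\begin{itemize}
\item[{\rm(a)}] $|x_k|\le K\|x\|$ and $\|\one_Ix\|\le K\|x\|$ for all $x\in E$,
$k\in J$ and intervals $I\subset J$;
\item[{\rm(b)}] the functionals $\ell_m(x)=\sum_{k\in J_m}\varepsilon_kx_k$ have
norm at most $K$;
\item[{\rm(c)}] $\ell_m(x^\circ)=1$ for $m=1,\dots,N$, and
$\|x^\circ\|\le KN^\alpha$;
\item[{\rm(d)}] $\Lambda=\operatorname{diag}(2^k)$ satisfies
$\|\Lambda(e^{-\cdot\Lambda}*g)\|_{L^2(0,\infty;E)}\le K\|g\|_{L^2(0,\infty;E)}$.
\end{itemize}
If $\int_0^1\omega(t)^r\,dt/t=\infty$ for some $r>1$, the norms can be chosen
Hilbertian.
\end{lemma}

\begin{proof}
We note first that (a) and summation by parts give
\begin{equation}\label{abel}
 \|(m_kx_k)_k\|\le K\Big(\sup_k|m_k|+\sum_k|m_{k+1}-m_k|\Big)\|x\| .
\end{equation}

In the general case $\sum_k\omega(2^{-k})=\infty$. So we can choose the $J_m$ and
the $\varepsilon_k$ with $\sum_{k\in J_m}\varepsilon_k=1$. Take the supremum norm,
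$x^\circ=\one_J$ and $\alpha=0$. Then (a)--(c) are clear. Each coordinate of
$\Lambda(e^{-\cdot\Lambda}*g)$ is dominated by the one-sided Hardy--Littlewood
maximal function of $\|g(\cdot)\|$, which gives (d).

Suppose now that $\sum_k\omega(2^{-k})^r=\infty$ for some $r>1$, and fix
$\sigma\in(1/r,1)$. Then $\omega(2^{-\nu})\ge\nu^{-\sigma}$ for infinitely many
integers $\nu$. Fix $0<\alpha<\min\{1-\sigma,\vartheta\}$ and define
\[
 \|x\|^2=\int_{-\pi}^\pi\Big|\sum_kx_ke^{ik\xi}\Big|^2|\xi|^{1-2\alpha}\,d\xi .
\]
Since $0<1-2\alpha<1$, the Riesz projection is bounded for this weight
\cite{Ba}. Hence the maps $x\mapsto\one_Ix$ are uniformly bounded. If $I$ is an
interval with $n$ elements, then
$|\sum_{k\in I}e^{ik\xi}|\le\min\{n,\pi/|\xi|\}$. Integrating the square of this
bound against $|\xi|^{\pm(1-2\alpha)}$ and using the Cauchy--Schwarz inequality,
we get
\begin{equation}\label{dirichlet}
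 \|\one_I\|\le cn^\alpha,\qquad\Big|\sum_{k\in I}x_k\Big|\le cn^{1-\alpha}\|x\| .
\end{equation}
The case $n=1$ completes the proof of (a).

Given $N$, take a large $\nu$ as above, let $n=\lfloor(\nu-1)/N\rfloor$, and let
each $J_m$ have $n$ elements. Then $J\subset[2,\nu]$. Put
$\varepsilon_k=n^{\alpha-1}$ and $x^\circ=n^{-\alpha}\one_J$. As
$1-\alpha>\sigma$, we have $\varepsilon_k\le\nu^{-\sigma}\le\omega(2^{-k})$ on $J$
if $\nu$ is large enough. Now (b) and (c) follow from \eqref{dirichlet}. Finally,
for $\xi\in\mathbb R$ the sequence $2^k/(i\xi+2^k)$ is bounded by $1$ and has
variation at most $\pi/2$. So (d) follows from \eqref{abel} and Plancherel's
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $N$ and take the data of Lemma \ref{lem:blocks}. In Steps 1--4 all constants
are independent of $N$. The system below writes the numbers $\ell_m(x)$ into $N$
observed modes, each at its own time scale.

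\emph{Step 1: the operators.} Let $\mu_m=2^{\min J_m}$, and let
$\Theta=\operatorname{diag}(\mu_m)$ on $\ell^2_N$. Fix a Lipschitz function
$\phi\ge0$ on $\mathbb R$ with support in $[1,2]$ and integral $1$. For
$k\in J_m$ put
\[
 \beta_k(t)=\varepsilon_k\phi(2^kt)e^{(2^k-\mu_m)t},
\]
and define $V(t):E\to\ell^2_N$ by
$(V(t)x)_m=\sum_{k\in J_m}\beta_k(t)2^kx_k$. On $X_N=E\oplus_2\ell^2_N$ let
\[
 A_N(t)(x,y)=(\Lambda x,\ \Theta y-V(t)x),\qquad
 \|(x,y)\|_{D_N}=\|(\Lambda x,\Theta y)\|_{X_N}.
\]
By \eqref{abel}, $\|\cdot\|_{X_N}\le c\|\cdot\|_{D_N}$.

The function $\beta_k$ is bounded by $c\varepsilon_k$ and has Lipschitz constant
at most $c2^k\varepsilon_k$. At each time at most one $\beta_k$ is nonzero. By
monotonicity and concavity, $\omega(2^{-k})\min\{1,2^kh\}\le\omega(h)$. With (a)
this gives
\begin{equation}\label{modN}
 \|A_N(t)-A_N(s)\|_{\LL(D_N,X_N)}\le c\,\omega(|t-s|),\qquad
 \|V(s)x\|\le c\|\Lambda x\| .
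\end{equation}
The positive self-adjoint operator $\Theta$ satisfies the estimate in (d) with
constant $1$. Solving for the first component and then for the second, we see
that $A_N(s)$ has maximal $L^2$-regularity with a constant independent of $N$
and $s$.

\emph{Step 2: the evolution family $U_N$ is bounded.} The first component of
$U_N(t,s)(x,y)$ is $e^{-(t-s)\Lambda}x$, whose norm is at most $c\|x\|$ by
\eqref{abel}. By variation of constants, the second component has the entries
\begin{equation}\label{ym}
 y_m(t)=e^{-\mu_m(t-s)}y_m+e^{-\mu_mt}\sum_{k\in J_m}\varepsilon_kG_kx_k,\qquad
 G_k=e^{2^ks}\int_{2^ks}^{2^kt}\phi(r)\,dr .
\end{equation}
With $\Phi(r)=\int_0^r\phi$ we have
$G_k=e^{\min\{2^ks,2\}}(\Phi(2^kt)-\Phi(2^ks))$. The three sequences in this
formula are bounded and monotone in $k$. So $(G_k)$ has bounded supremum and
variation, uniformly in $s$ and $t$. By (b) and \eqref{abel}, the sum in
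\eqref{ym} has modulus at most $c\|x\|$.

This sum vanishes unless $2^{\max J_m}t>1$. If $m_0$ is the first index with this
property, then $\mu_mt\ge2^{m-m_0}$ for $m>m_0$. Hence
$\sum_{m\ge m_0}e^{-\mu_mt}\le2$, and $\|U_N(t,s)\|_{\LL(X_N)}\le c$.

\emph{Step 3: admissibility for the frozen operators.} Put
\[
 C_N(x,y)=N^{\vartheta-1/\theta}\sum_{m=1}^N\mu_m^{1/\theta}y_m .
\]
Observe that $N^{\vartheta-1/\theta}\|y\|_{\ell^\theta}\le\|y\|_{\ell^2}$. Since
$\sum_m\mu_m^{-1}\le1$, H\"older's inequality gives
$|C_N(x,y)|\le\|\Theta y\|_{\ell^2}$. So $C_N$ has norm at most $1$ on $D_N$.

The functions $v_m(t)=(\mu_mt)^{1/\theta}e^{-\mu_mt}$ satisfy
$\int_0^\infty v_m(t)\,dt/t\le c$, and $\sum_mv_m(t)\le c$ because
$\mu_{m+1}\ge2\mu_m$. By H\"older's inequality,
\[
 \int_0^\infty\Big|\sum_m\mu_m^{1/\theta}e^{-\mu_mt}y_m\Big|^\theta dt
 =\int_0^\infty\Big|\sum_mv_m(t)y_m\Big|^\theta\frac{dt}t\le c\sum_m|y_m|^\theta .
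\]
Thus $\|C_N(0,e^{-\cdot\Theta}y)\|_{L^\theta(0,\infty)}\le c\|y\|_{\ell^2}$. The
second component of $e^{-\cdot A_N(s)}(x,y)$ is
$e^{-\cdot\Theta}y+e^{-\cdot\Theta}*(V(s)e^{-\cdot\Lambda}x)$, and
\[
 \int_0^\infty\|V(s)e^{-r\Lambda}x\|_{\ell^2}\,dr
 \le\sum_k\beta_k(s)|x_k|\le c\|x\| .
\]
By Minkowski's inequality,
\begin{equation}\label{frozenN}
 \|C_Ne^{-\cdot A_N(s)}z\|_{L^\theta(0,1)}\le c\|z\|
 \qquad(z\in X_N,\ s\in[0,1]).
\end{equation}

\emph{Step 4: a lower bound.} Take $s=0$ and the initial value $(x^\circ,0)$ in
\eqref{ym}. All $y_m(t)$ are nonnegative. If $t\ge2/\mu_m$, then $G_k=1$ on $J_m$,
and $y_m(t)=e^{-\mu_mt}$ by (c). The intervals $(2/\mu_m,4/\mu_m)$ are disjoint
and lie in $(0,1)$. Keeping only the $m$-th term of $C_N$ on the $m$-th interval,
we obtain
\begin{equation}\label{lowerN}
 \|C_NU_N(\cdot,0)(x^\circ,0)\|_{L^\theta(0,1)}\ge e^{-4}N^\vartheta
 \ge e^{-4}K^{-1}N^{\vartheta-\alpha}\|x^\circ\| .
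\end{equation}

\emph{Step 5: the direct sum.} Choose $N_j$ with $N_j^{\vartheta-\alpha}\ge4^j$
for $j\ge1$. Let $X$ and $D$ be the $\ell^2$-sums of the spaces $X_{N_j}$ and
$D_{N_j}$, and put
\[
 A(t)=\bigoplus_jA_{N_j}(t),\qquad C(z_j)_j=\sum_j2^{-j}C_{N_j}z_j .
\]
The space $X$ is separable and reflexive, and it is a Hilbert space if the spaces
$E$ are. The space $D$ embeds continuously and densely in $X$, and
$C\in\LL(D,\mathbb C)$. Maximal $L^2$-regularity with a uniform constant passes to
$\ell^2$-sums, so {\bf(R)} follows from Step 1. After multiplying the norm of $D$
by a constant, \eqref{modN} gives (i). Step 2 gives (ii), and \eqref{frozenN}
gives (iii). By \eqref{lowerN}, $\gamma(0,1)\ge e^{-4}K^{-1}2^j$ for every $j$,
which proves (iv).
\end{proof}

Corollary \ref{cor:main} and Theorem \ref{thm:sharp} together give the following
classification.

\begin{corollary}
Fix $\theta\in[1,\infty)$ and a concave modulus $\omega$. Consider the families
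$A(\cdot)$ on $[0,1]$ which satisfy {\bf(R)} and have relative modulus $\omega$.
\begin{itemize}
\item[{\rm(i)}] The equivalence \eqref{E} holds for all such families on all
Banach spaces (or on all reflexive spaces) if and only if
$\int_0^1\omega(t)\,dt/t<\infty$.
\item[{\rm(ii)}] It holds for all such families on all superreflexive spaces (or
on all Hilbert spaces) if and only if $\int_0^1\omega(t)^r\,dt/t<\infty$ for every
$r>1$.
\end{itemize}
\end{corollary}

\begin{remark}
The same two conditions are optimal for the extension of $U$ to $X$. In the proof
of Theorem \ref{thm:sharp}, replace $\ell^2_N$ by $\mathbb C$, replace $\Theta$ and
all $\mu_m$ by $4$, and put $V(t)x=\sum_{k\in J}\beta_k(t)2^kx_k$. Step 1 is
unchanged. The second component of $U_N(1/2,0)(x^\circ,0)$ now equals
$e^{-2}\sum_m\ell_m(x^\circ)=e^{-2}N$, while $\|x^\circ\|\le KN^\alpha$. So for the
direct sum, $U(1/2,0)$ has no bounded extension to $X$.
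\end{remark}

\end{document}
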